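# Logical Team Q-learning: A short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Cassano and Sayed on the randomized dynamic programming operator behind *Logical Team Q-learning (LTQL)*. The theorem says that the iterates approach factored optimal $q$-functions, with a failure probability that decays exponentially. Our main contribution is a proof that needs only a one-step estimate and the occurrence of one fixed sequence of updates. It covers every initialization, every accuracy and every mixing probability $0<p<1$. The original proof tacitly takes the optimal team action to be unique. We use a weaker hypothesis, and we show by example that the theorem is false if this hypothesis is simply dropped.

## 1 INTRODUCTION

The theory of Q-learning starts from the fact that the Bellman optimality operator is a contraction. In cooperative multi-agent reinforcement learning (MARL), this operator acts on functions of the joint action, whose size is exponential in the number of agents. One would rather keep a small function for each agent. Cassano and Sayed (2021) proposed to compute such functions by switching at random between two updates. In the first, $\mathcal B_E$, each agent expects its teammates to act greedily. In the second, $\mathcal B_I$, it raises an estimate whenever some behavior of its teammates justifies doing so. LTQL is a sample-based version of this procedure.

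Theorem 1 of that work states that $N$ random updates, followed by one application of $\mathcal B_E$, bring any initial functions within $\delta$ of a set of factored optimal functions with high probability. When $\mathcal B_E$ is drawn with probability $p>0.5$ and $N$ exceeds a threshold, this probability is stated to be $1-\mathcal O(\theta^N)$ for some $\theta<1$.

Our proof has three steps: i) a certain small box is invariant under both updates; ii) for a suitable $m$, applying $\mathcal B_E$ $m$ times and then $\mathcal B_I$ $m$ times sends every possible iterate into that box; iii) the chance of never drawing this sequence is exponentially small. The result holds for all $0<p<1$ and all $N$. Section 3 contains the whole proof. Section 4 explains why two hypotheses that the original statement leaves implicit cannot be omitted.

### 1.1 Relation to Prior Work

The only earlier proof we know of is that of Cassano and Sayed (2021), which uses six lemmas. It expands products of operators into multi-step returns. It then controls overestimation with a binomial tail and Hoeffding's inequality, and underestimation with Uspensky's formula and estimate for runs in coin tossing. Three of its ideas are kept here: the box that traps the iterates, the different roles of the two updates, and the use of the optimality gap to identify greedy actions.

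The difference is that we give the two sides of the box separate margins and wait for a single prescribed sequence. This removes the multi-step expansions, both probabilistic estimates and the need to combine them. It also avoids a gap in that combination: their Lemma 1 leaves a positive amount of overestimation, whereas their Lemma 2 assumes that there is none.

Optimistic updates go back to *Distributed Q-learning* (Lauer and Riedmiller, 2000). *Best Possible Q-learning* (Jiang and Lu, 2023) uses an update close to $\mathcal B_I$, which is analyzed by a one-step contraction estimate like ours. That analysis starts from a pessimistic initialization and assumes a unique optimal policy. It does not involve $\mathcal B_E$, which can undo the progress made by optimistic updates.

Waiting for a fixed sequence of moves into an absorbing set is a standard device in the study of learning in games; see Young (1993) and Arslan and Yüksel (2017, Section II-C). The device of treating nearly optimal actions as tied, which we use only in section 4.3, appears in Wang and Sandholm (2002) and Arslan and Yüksel (2017).

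## 2 PROBLEM FORMULATION

A team of $K$ agents acts on a finite state space $\mathcal S$, and agent $k$ has a finite action set $\mathcal A^k$. A team action is written $\bar a=(a^1,\dots,a^K)=(a^k,a^{-k})$. Taking $\bar a$ in state $s$ gives expected reward $r(s,\bar a)$ and leads to a random state $\boldsymbol{s}'\sim\mathcal P(\cdot\,|\,s,\bar a)$. For a discount factor $\gamma\in[0,1)$, the optimal value functions of the team satisfy:

$$
q^\dagger(s,\bar a)=r(s,\bar a)+\gamma\,\mathbb E\,v(\boldsymbol{s}'),\qquad v(s)=\max_{\bar a}q^\dagger(s,\bar a).\tag{1}
$$

We call $\bar a$ *optimal* at $s$ if $q^\dagger(s,\bar a)=v(s)$. An *optimal policy* $\pi$ selects an optimal team action $\pi(s)$ at every state. Let $\Delta>0$ be the smallest nonzero value of $v(s)-q^\dagger(s,\bar a)$, with $\Delta=1$ if there is none. Thus $\bar a$ is optimal at $s$ whenever $q^\dagger(s,\bar a)>v(s)-\Delta$.

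We write $q=(q^1,\dots,q^K)$ for a set of functions $q^k:\mathcal S\times\mathcal A^k\to\mathbb R$. Inequalities between such sets are entrywise, and $\|q\|=\max_{k,s,a^k}|q^k(s,a^k)|$.

## 3 DYNAMIC PROGRAMMING

We first recall the operators and the functions they are meant to compute.

**Definition 1** (Cassano and Sayed, 2021). *For a set of functions $q$, let:*

$$
\begin{aligned}
T_q^k(s,\bar a)&=r(s,\bar a)+\gamma\,\mathbb E\max_b q^k(\boldsymbol{s}',b),\\
\mathcal B_Eq^k(s,a^k)&=T_q^k(s,a^k,g^{-k}),\qquad g^n\in\arg\max_b q^n(s,b),\\
\mathcal B_Iq^k(s,a^k)&=\max\Big\{q^k(s,a^k),\ \max_{a^{-k}}T_q^k(s,a^k,a^{-k})\Big\}.
\end{aligned}\tag{2}
$$

*Each application of $\mathcal B_p$ is, independently, $\mathcal B_E$ with probability $p$ and $\mathcal B_I$ otherwise.*

The original definition resolves ties among the greedy actions $g^n$ so as to maximize the updated value. We allow any rule, including one that depends on the entry being updated.

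Each optimal policy $\pi$ determines a set of *factored optimal functions*:

$$
q_\pi^k(s,a^k)=q^\dagger\big(s,a^k,\pi^{-k}(s)\big).\tag{3}
$$

**Assumption 1.** *All optimal policies determine the same set $q_\pi$, which we denote by $q^\star$.*

This holds in particular when each state has a unique optimal team action. The original proof works in that case: it treats $\arg\max_{\bar a}q^\dagger(s,\bar a)$ as a single action and takes $\delta$ smaller than half of its lead over all other actions. Assumption 1 also allows some ties, such as those in terminal states.

Let $\hat q^k(s,a^k)=\max_{a^{-k}}q^\dagger(s,a^k,a^{-k})$, so that $q^\star\le\hat q$. For $x,y\ge0$, define the box:

$$
\mathcal C(x,y)=\{q\ :\ q^\star-x\le q\le\hat q+y\}.\tag{4}
$$

The following lemma describes the effect of one update on the two margins.

**Lemma 1.** *Under assumption 1, every $q\in\mathcal C(x,y)$ satisfies:*

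*(a) $\mathcal B_Iq\in\mathcal C(\gamma x,y)$;*

*(b) $\mathcal B_Eq\le\hat q+\gamma y$;*

*(c) if $x+y<\Delta$, then $q^\star-\gamma x\le\mathcal B_Eq\le q^\star+\gamma y$.*

*Proof.* Both $q^{k,\star}(s,\cdot)$ and $\hat q^k(s,\cdot)$ have maximum $v(s)$, so $v(s)-x\le\max_bq^k(s,b)\le v(s)+y$. Comparing (1) and (2) gives:

$$
q^\dagger-\gamma x\le T_q^k\le q^\dagger+\gamma y.\tag{5}
$$

Hence $T_q^k(s,a^k,a^{-k})\le\hat q^k(s,a^k)+\gamma y$ for every $a^{-k}$. This proves (b) and, since $q\le\hat q+y$, the upper bound in (a). The lower bound in (a) follows from (5) by taking $a^{-k}=\pi^{-k}(s)$ for an optimal $\pi$.

For (c), let $g^n$ be any greedy action of agent $n$ at $s$. Then:

$$
\hat q^n(s,g^n)\ge q^n(s,g^n)-y\ge v(s)-x-y>v(s)-\Delta.
$$

So $g^n$ is the $n$-th component of some optimal team action, and therefore $q^{n,\star}(s,g^n)=v(s)$. By assumption 1, *every* optimal team action then stays optimal when its $n$-th component is replaced by $g^n$. Replacing the components one at a time shows that $(g^1,\dots,g^K)$ is optimal. Thus $q^\dagger(s,a^k,g^{-k})=q^{k,\star}(s,a^k)$, and (5) gives (c). ∎

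In words, $\mathcal B_E$ shrinks the upper margin but may spoil the lower one, while $\mathcal B_I$ shrinks the lower margin and preserves the upper one. It therefore suffices to apply them in this order.

**Theorem 1.** *Let assumption 1 hold, let $0<p<1$ and $\delta>0$, and let $q$ be any initial set of functions. There is a constant $\theta<1$ such that for every $N\ge0$:*

$$
\mathbb P\big(\|\mathcal B_E\mathcal B_p^Nq-q^\star\|<\delta\big)\ \ge\ 1-\tfrac43\,\theta^N.\tag{6}
$$

*Proof.* Let $M=\max\{\|q\|,\ \max|r|/(1-\gamma)\}$. Both updates preserve the bound $\|\cdot\|\le M$, because $|r|+\gamma M\le M$. Since also $|q^\dagger|\le M$, every iterate lies in $\mathcal C(2M,2M)$. Choose an integer $m\ge1$ such that:

$$
\epsilon=2M\gamma^m<\min\{\delta,\Delta/2\}.\tag{7}
$$

By (a) and (c), both updates map $\mathcal C(\epsilon,\epsilon)$ into itself. By (c), $\mathcal B_E$ maps each of its elements to within $\gamma\epsilon<\delta$ of $q^\star$. It is therefore enough that the iterates enter this box by time $N$.

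Starting from any iterate, we have:

$$
\mathcal C(2M,2M)\ \xrightarrow{\ \mathcal B_E^m\ }\ \mathcal C(2M,\epsilon)\ \xrightarrow{\ \mathcal B_I^m\ }\ \mathcal C(\epsilon,\epsilon).\tag{8}
$$

The first arrow follows from (b), as the lower margin $2M$ holds for all iterates. The second follows from (a).

The first $N$ updates contain $\lfloor N/(2m)\rfloor$ disjoint blocks of length $2m$. Each block equals the sequence in (8) with probability $\rho=p^m(1-p)^m\in(0,1/4]$, independently of the others. The probability that none does is:

$$
(1-\rho)^{\lfloor N/(2m)\rfloor}\le\tfrac43\,\theta^N,\qquad\theta=(1-\rho)^{1/(2m)}<1.\qquad∎
$$

The proof also gives $\mathcal B_E\mathcal B_p^Nq\to q^\star$ almost surely, since for each $m$ some block equals the sequence in (8) with probability one. Finiteness of $\mathcal S$ is used only to ensure that $M<\infty$ and $\Delta>0$.

We have not optimized $\theta$. As in the original theorem, it depends on $\delta$, $\gamma$, $p$, $r$, $\mathcal P$ and $q$. Counting the successful blocks removes the dependence on $\delta$.

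**Corollary 1.** *Under the hypotheses of theorem 1, take $M$ as above, any integer $m\ge1$ with $4M\gamma^m<\Delta$, and $\rho=p^m(1-p)^m$. Then for all $\delta>0$ and $N\ge0$:*

$$
\mathbb P\big(\|\mathcal B_E\mathcal B_p^Nq-q^\star\|\ge\delta\big)\le\frac{2M}{\delta}\big(1-\rho+\rho\gamma^m\big)^{\lfloor N/(2m)\rfloor}.\tag{9}
$$

*Proof.* See Appendix A.1. ∎

## 4 ROLE OF THE HYPOTHESES

As printed, the original theorem does not exclude $p=1$, and it claims convergence to *some* set $q_\pi$ in every environment. This section shows that the claim is false in that generality. Nothing here is needed for the proof of theorem 1.

### 4.1 Matrix Games

Take one state, two agents and $\gamma=0$. Consider the following two payoff matrices from Cassano and Sayed (2021), in which agent 1 chooses the row:

$$
\begin{pmatrix}0&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}0&2&0\\0&1&2\end{pmatrix}.
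$$

For the first game, those authors observe that $q^1=q^2=[0,-1]$ is a fixed point of $\mathcal B_E$, although $q^{1,\star}=q^{2,\star}=[-1,1]$. Hence $p=1$ must be excluded.

The second game violates assumption 1, since its two sets $q_\pi$ are $([2,1],[0,2,0])$ and $([0,2],[0,1,2])$. The set $\hat q=([2,2],[0,2,2])$ is at distance $2$ from both. It is fixed by $\mathcal B_I$. It is also fixed by $\mathcal B_E$ if ties are resolved so as to maximize each entry. With that rule, convergence fails for every $p$.

### 4.2 Stochastic Finite Environment

The next example shows that no other tie-breaking rule can restore the claim.

**Proposition 1.** *For every $\gamma\in(0,1)$, there are an environment with three agents and initial functions $q$ with the following property. For every $N$, every realization of the updates, every tie-breaking rule, every optimal policy $\pi$ and every agent $k$:*

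$$
\max_{s,a}\big|\mathcal B_E\mathcal B_p^Nq^k(s,a)-q_\pi^k(s,a)\big|\ge\tfrac23.\tag{10}
$$

*Proof.* See Appendix A.2. ∎

In this example the agents are rewarded for agreeing on one of three equally good destinations. Each agent overestimates a different destination. The errors shrink but never vanish, so the agents never agree.

### 4.3 Greedy Actions with a Tolerance

Convergence in every environment can be recovered by changing the operator. Fix any $\eta>0$, and call $\bar a$ a *candidate* at $s$ if $q^k(s,a^k)\ge\max_bq^k(s,b)-\eta$ for all $k$. Let $g(s)$ maximize $T_q^1(s,\cdot)$ among the candidates. Redefine $\mathcal B_Eq^k(s,a^k)$ as $T_q^k(s,a^k,g^{-k}(s))$, with the same $g(s)$ for all agents.

**Proposition 2.** *With this modified operator, theorem 1 holds without assumption 1, provided the event in (6) is replaced by $\min_\pi\|\mathcal B_E\mathcal B_p^Nq-q_\pi\|<\delta$, where $\pi$ ranges over optimal policies.*

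*Proof.* See Appendix A.3. ∎

## 5 CONCLUDING REMARKS

We have derived the convergence theorem behind LTQL from inequality (5) and the sequence of updates (8). The proof needs no concentration inequality or theory of runs, and it removes the restriction $p>0.5$ and the lower bound on $N$. When there are several sets of factored optimal functions the theorem can fail, and a common choice among nearly greedy actions repairs it. Like the original theorem, these results concern exact dynamic programming and make no claim about the sample-based algorithm.

## Appendix

### A.1 Proof of corollary 1

Let $\boldsymbol J$ count the blocks that equal the sequence in (8). It is binomial with parameters $\lfloor N/(2m)\rfloor$ and $\rho$. The first such block puts the iterate in $\mathcal C(2M\gamma^m,2M\gamma^m)$.

For any $0\le e<\Delta/2$, parts (a) and (c) of lemma 1 show that $\mathcal C(e,e)$ is invariant under both updates. They also show that a further such block maps it into $\mathcal C(\gamma^me,\gamma^me)$. Applying (c) to the final update, we obtain:

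$$
\|\mathcal B_E\mathcal B_p^Nq-q^\star\|\le2M\gamma^{m\boldsymbol J}.
$$

For $\boldsymbol J=0$ the right side is read as $2M$, and the bound holds by boundedness. Since $\mathbb E\,\gamma^{m\boldsymbol J}=(1-\rho+\rho\gamma^m)^{\lfloor N/(2m)\rfloor}$, Markov's inequality gives (9). ∎

### A.2 Proof of proposition 1

Let $\mathcal S=\{0,1,2,3\}$ and $\mathcal A^k=\{1,2,3\}$. States $1,2,3$ are absorbing and give zero reward. In state $0$, the reward is $1$ if all three actions agree and $0$ otherwise. The next state is the action of an agent drawn uniformly at random.

Here $q^\dagger=r$. Every optimal policy thus has $\pi(0)=(i,i,i)$ for some $i$, and $q_\pi^k(0,a)=\mathbb I(a=i)$, where $\mathbb I$ denotes an indicator.

Start from $q^k(0,a)=\mathbb I(a=k)$ and $q^k(j,a)=\mathbb I(j=k)$ for $j=1,2,3$. We claim that both updates preserve the following properties:

1. For each $k$, the unique maximizer of $q^k(0,\cdot)$ is $k$.
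2. For some $c\in(0,1]$, we have $q^k(j,a)=c\,\mathbb I(j=k)$ for all $k$, $a$ and $j=1,2,3$.

Property 2 is preserved because $\mathcal B_E$ replaces $c$ by $\gamma c$ and $\mathcal B_I$ leaves it unchanged. It also gives:

$$
T_q^k(0,\bar a)=r(0,\bar a)+\frac{\gamma c}{3}\,\big|\{n:a^n=k\}\big|.
$$

Under $\mathcal B_E$, the teammates of agent $k$ play two different actions, neither of which is $k$. Hence:

$$
\mathcal B_Eq^k(0,a)=\frac{\gamma c}{3}\,\mathbb I(a=k),\tag{11}
$$

and property 1 is preserved.

Under $\mathcal B_I$, we have $\max_{a^{-k}}T_q^k(0,a,a^{-k})=1+\gamma c\,\mathbb I(a=k)$, since a team action without agreement is worth at most $2\gamma c/3<1$. So $\mathcal B_Iq^k(0,\cdot)$ is the maximum of two functions whose unique maximizer is $k$, and property 1 is again preserved.

Relation (11) therefore applies to the final update, and every entry of $\mathcal B_E\mathcal B_p^Nq^k(0,\cdot)$ is at most $1/3$. One entry of $q_\pi^k(0,\cdot)$ equals $1$, which proves (10). ∎

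### A.3 Proof of proposition 2

For an optimal policy $\pi$, define $\mathcal C_\pi(x,y)$ by (4) with $q_\pi$ in place of $q^\star$. The proofs of (5), of parts (a) and (b) of lemma 1, and of the bound $M$ use neither assumption 1 nor the way $g$ is chosen. These facts, and hence (8), hold for each $\mathcal C_\pi$.

Choose $m$ so that (7) holds and $2\epsilon<\eta$. Let $q\in\mathcal C_\pi(\epsilon,\epsilon)$. Then $\pi(s)$ is a candidate at $s$, because for every $k$:

$$
q^k(s,\pi^k(s))\ge v(s)-\epsilon\ge\max_bq^k(s,b)-2\epsilon.
$$

By (5) and the choice of $g(s)$:

$$
q^\dagger(s,g(s))\ge T_q^1(s,g(s))-\gamma\epsilon\ge T_q^1(s,\pi(s))-\gamma\epsilon\ge v(s)-2\gamma\epsilon>v(s)-\Delta.
$$

Thus $g$ is an optimal policy, and (5) gives $\|\mathcal B_Eq-q_g\|\le\gamma\epsilon<\delta$. In particular, $\mathcal B_Eq\in\mathcal C_g(\epsilon,\epsilon)$.

It follows that $\bigcup_\pi\mathcal C_\pi(\epsilon,\epsilon)$ is invariant under both updates, and that $\mathcal B_E$ maps each of its elements to within $\delta$ of some $q_\pi$. The block argument of theorem 1 now applies to this union. ∎
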